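# HOW MANY CONTROL VARIATES CAN THE 1-DEPENDENT REGENERATIVE VARIANCE ESTIMATOR FIT? A SHARP BOUND FOR I.I.D. CONTROL CYCLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim and Henderson (2007) tune a control variate by minimizing the 1-dependent regenerative variance estimator over a fixed number $p$ of parameters. We ask how large $p$ can be for a pilot run of $N$ cycles. Suppose that the controls are i.i.d. across cycles, with any distribution, and that their gradients have sample rank at least $\gamma N$ for a fixed $\gamma>1-\sqrt3/2\approx0.134$. We show that, with probability exponentially close to 1, a linear family has no interior local minimizer, and a given interior zero-variance parameter of a non-linear family is not a local minimizer. A Gaussian model attains the constant. In that model, with unrestricted coefficients and $p/N\to\gamma$, the minimax loss factor over all fitting methods tends to $1/(1-3\gamma)$ for $\gamma<1/3$ and is infinite for $\gamma>1/3$.

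## 1 INTRODUCTION

This paper concerns the number of control-variate parameters that a pilot simulation can support. For independent replications the answer is classical. If $p$ linear controls are fitted to $N$ i.i.d. normal observations by minimizing the sample variance, the resulting variance exceeds the optimum by the *loss factor* $(N-2)/(N-p-2)$ (Lavenberg, Moeller, and Welch 1982). The objective is convex, and the loss is bounded when $p/N$ tends to a limit below 1.

Kim and Henderson (2007) apply variance minimization to non-linear controls for 1-dependent regenerative processes. With $p$ fixed, they prove a strong law and a central limit theorem, and show that critical points of the estimated variance approach those of the true variance. The natural way to get better controls is to enlarge the family, so one would like to let $p$ grow. However, their objective contains a lag-one term and is not a sum of squares. With enough parameters, an optimizer can lower it by finding spurious negative correlation between neighboring cycles.

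We determine how many parameters this takes when the controls are i.i.d. across cycles. Put
$$\gamma^*=1-\sqrt3/2 .$$
The objective has negative directions once the sample rank of the control gradients exceeds $(\gamma^*+\epsilon)N$. This needs no moment conditions and no assumption on the dependence among the $p$ controls. Gaussian controls attain $\gamma^*$, while the least favorable controls fail at order $\sqrt N$. In a Gaussian model with 1-dependent costs, we also show that a different fitting method raises the threshold to $1/3$, and that no method with bounded worst-case loss goes further.

It is well known that a truncated sum of sample autocovariances can be negative (Newey and West 1987). Portier and Segers (2019) allow a growing number of controls under independent sampling and least squares, and Belomestny et al. (2020) give upper bounds on the excess variance from minimizing a spectral estimator. Closest in spirit is Mourtada (2022), who shows that Gaussian designs are asymptotically the most favorable for least squares.

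Among random-matrix results, Jin et al. (2014) find the spectrum of symmetrized lagged covariance matrices with independent entries, and Au et al. (2021) describe the limits of permutation-invariant matrices. For regular graphs, our bound reduces to the spectral edge in McKay (1981) and in the Alon–Boppana theorem (Nilli 1991). We know of no earlier sharp bound for this problem that covers every distribution. The proof uses an edge-removal identity of the kind in Bordenave and Lelarge (2010), and a positivity argument like that in the interpolation method of Franz and Leone (2003).

Section 2 states the bound and Section 3 proves it. Section 4 treats the least favorable controls. Section 5 gives the Gaussian example, Section 6 considers arbitrary fitting methods, and Section 7 concludes.

## 2 THE SAMPLE VARIANCE FUNCTION

Let $X$ be a 1-dependent regenerative process with regeneration times $0=T(0)<T(1)<\cdots$ and cycle lengths $\tau_k$. Let $f$ be the cost. Let $h(\cdot;\theta)$, $\theta\in\Theta\subseteq\mathbb R^p$, be controls with steady-state mean 0 that are continuously differentiable in $\theta$. Write $F_k$ and $H_k(\theta)$ for their sums over cycle $k$, and $\sigma^2(\theta)$ for the time-average variance constant of $f+h(\cdot;\theta)$.

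A pilot run of length $m$ contains $l(m)$ complete cycles and gives the time average $\alpha_m(\theta)$ of $f+h(\cdot;\theta)$. On $\{l(m)=N\}$, define $Z(\theta)\in\mathbb R^N$ by $Z_k(\theta)=F_k+H_k(\theta)-\alpha_m(\theta)\tau_k$. The objective of Kim and Henderson (2007, equation (4)) is
$$\sigma_m^2(\theta)=\frac{Q(Z(\theta))}{m},\qquad Q(z)=\sum_{k=1}^{N-1}\left(z_k^2+2z_kz_{k+1}\right).\tag{1}$$
The eigenvalues of $Q$ lie in $[-1,3]$, because
$$Q(z)+\|z\|^2=z_1^2+\sum_{k<N}(z_k+z_{k+1})^2 .$$
Also, $Q(z)+z_N^2$ has eigenvalues $1+2\cos(j\pi/(N+1))$, $1\le j\le N$. Hence $Q$ takes negative values on every subspace of dimension above $2(N+1)/3$. For subspaces generated by a simulation, far fewer dimensions can suffice.

Call a random subspace of $\mathbb R^N$ *exchangeable* if its law is invariant under permutations of the coordinates.

**Theorem 1.** *Let $0<\gamma\le1$ and $0<r<\sqrt{\gamma(2-\gamma)}$. There are $c>0$ and $N_0$, depending only on $\gamma$ and $r$, such that the following holds for every exchangeable subspace $V\subseteq\mathbb R^N$ with $N\ge N_0$. Outside an event of probability at most $e^{-cN}$, if $\dim V\ge\gamma N$, then $V$ contains a subspace of dimension at least $cN$ on which*
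$$Q(z)\le(1-2r)\|z\|^2 .$$

One can take $r>1/2$ exactly when $\gamma>\gamma^*$. To apply the theorem we need one assumption.

**Assumption B** The control cycles $\big(\tau_k,\,(h(X_i;\cdot):T(k-1)\le i<T(k))\big)$, $k\ge1$, are i.i.d.

This holds for every classically regenerative process. It also permits costs that are dependent across cycles, as in Section 5.

Let $D(\theta)$ be the $N\times p$ Jacobian of $Z(\theta)$. Its rows are $\nabla H_k(\theta)-\tau_k\nabla\alpha_m(\theta)$. Under B, its rank is at least $\min(p,N)-1$ a.s. if the law of $\nabla H_1(\theta)$ gives no mass to any hyperplane.

**Corollary 2.** *Assume B, and fix $\gamma>\gamma^*$ and an interior point $\theta_0$ of $\Theta$. There are $c>0$ and $N_0$, depending only on $\gamma$, with the following property. Given $l(m)=N\ge N_0$, outside an event of conditional probability at most $e^{-cN}$, the condition $\operatorname{rank}D(\theta_0)\ge\gamma N$ implies both statements below.*

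(i) *If $h$ is linear in $\theta$, then $\sigma_m^2$ is unbounded below on $\mathbb R^p$, and all its local minimizers over $\Theta$ lie on the boundary of $\Theta$.*

(ii) *If $f+h(\cdot;\theta_0)$ is constant, so that $\theta_0$ gives zero variance, then $\theta_0$ is not a local minimizer of $\sigma_m^2$.*

*Proof.* Permuting the first $N$ control cycles preserves their law, the event $\{l(m)=N\}$ and $\nabla\alpha_m(\theta_0)$. The range of $D=D(\theta_0)$ is therefore conditionally exchangeable, and Theorem 1 gives a vector $v$ with $Q(Dv)<0$. In case (i), $\sigma_m^2(\theta+tv)$ is a strictly concave quadratic in $t$ for every $\theta$. In case (ii), $Z(\theta_0)=0$, so $\sigma_m^2(\theta_0+tv)=t^2Q(Dv)/m+o(t^2)$. ∎

The constants do not depend on the process or the family, so both may change with $N$.

**Remark 1.** Let $V$ consist of the vectors that are constant on the blocks of a uniformly random partition into sets of size $a$, so that $\gamma=1/a$. Arrange the indices in a circle and contract each block. This gives a $2a$-regular multigraph, and Theorem 1 corresponds to its having many eigenvalues below $-2\sqrt{2a-1}+\epsilon$. The theorem extends this familiar bound to arbitrary exchangeable subspaces.

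## 3 NEGATIVE DIRECTIONS

By applying an independent uniform permutation and conditioning on $V$, we may assume that $V$ is a uniformly permuted copy of a fixed subspace of dimension $d\ge\gamma N$. Let $W$ be an $N\times d$ matrix whose columns are an orthonormal basis of $V$. Its rows $w_1^T,\dots,w_N^T$ can be taken to be a fixed list in uniformly random order, and $\sum_kw_kw_k^T=\mathrm{Id}$. With indices modulo $N$, put
$$E_k=w_kw_{k+1}^T+w_{k+1}w_k^T,\qquad B=\sum_{k=1}^NE_k .$$
Any sum of distinct $E_k$ has norm at most 2, since it is a compression of the adjacency matrix of a subgraph of the $N$-cycle.

The *spectral measure* of such a sum $C$ at $w_k$ is the measure with moments $w_k^TC^jw_k$, $j\ge0$. It belongs to the compact space $\mathscr M$ of measures on $[-2,2]$ with mass at most 1. Weak convergence in $\mathscr M$ is equivalent to convergence of moments. Let $\mu_k^-$ and $\mu_k^+$ be the spectral measures of $B-E_k$ at $w_k$ and $w_{k+1}$, and let $\eta_k$ be that of $B$ at $w_k$.

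We first show that the two ends of a deleted edge behave like conditionally independent copies.

**Proposition 3.** *Take any sequence of such matrices with $N\to\infty$, and let $I$ be a uniform index independent of the ordering.*

(i) *For each $j\ge0$, $w_I^T(B-E_I)^jw_{I+1}\to0$ in probability.*

(ii) *Every subsequential limit law of $(\mu_I^-,\mu_I^+)$ has the form $E[\Lambda\otimes\Lambda]$, where $\Lambda$ is a random probability measure on $\mathscr M$.*

*Proof.* Let $J$ be a second independent uniform index. Since
$$\sum_{k,l}(w_k^TB^iw_l)^2=\operatorname{tr}B^{2i}\le4^iN,$$
we have, for $a,b\in\{0,1\}$ and each $i\ge0$,
$$w_{I+a}^TB^iw_{J+b}\to0\quad\text{in probability.}\tag{2}$$

Discard the event $I=J$, and let $C=B-E_I-E_J$. Expand $C^j$ into words in $B$, $E_I$ and $E_J$, and split $E_I$ and $E_J$ into their rank-one terms. Then $w_I^TC^jw_J$ is a bounded number of products of bounded scalars. Each product contains a factor of the form (2), so $w_I^TC^jw_J\to0$ in probability.

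The same reasoning removes every word containing $E_J$ from $w_{I+a}^TC^jw_{I+b}$. Thus
$$w_{I+a}^TC^jw_{I+b}-w_{I+a}^T(B-E_I)^jw_{I+b}\to0\tag{3}$$
in probability, and likewise with $I$ and $J$ interchanged.

Now reverse the order of the vectors on the arc $I+1,\dots,J$. Given $I$ and $J$, this preserves the law of the ordering. It fixes $C$ and $w_I$, and it exchanges $w_{I+1}$ with $w_J$. Hence $(C,w_I,w_{I+1})$ and $(C,w_I,w_J)$ have the same law.

Together with (3), this proves (i). It also shows that $(\mu_I^-,\mu_I^+)$ and $(\mu_I^-,\mu_J^-)$ have the same limit laws. Given the ordering, the latter pair is i.i.d. with law $\Lambda_N=N^{-1}\sum_k\delta_{\mu_k^-}$. By compactness, $\Lambda_N$ converges in law along a further subsequence, which proves (ii). ∎

*Proof of Theorem 1.* Let $n_-$ be the number of eigenvalues of $B$ below $-2r$. If $y$ lies in the span of their eigenvectors and $z=Wy$ has $z_N=0$, then
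$$Q(z)=\|y\|^2+y^TBy\le(1-2r)\|z\|^2 .$$
These $z$ form a subspace of dimension at least $n_--1$.

A transposition of two rows of $W$ is a reflection of $\mathbb R^N$. It changes $B$ by a matrix of rank at most 2, and so changes $n_-$ by at most 2. Revealing the rows in turn and applying the Azuma–Hoeffding inequality gives
$$P(n_-\le En_--t)\le e^{-t^2/(8N)} .$$
It therefore suffices to bound $En_-/N$ away from 0 for large $N$, uniformly over subspaces.

Suppose that no such bound holds. Then along some sequence with $N\to\infty$ we have $En_-/N\to0$, $d/N\to\gamma'\ge\gamma$, and
$$(\mu_I^-,\mu_I^+,\eta_I,\eta_{I+1})\Rightarrow(\mu^-,\mu^+,\eta^-,\eta^+).$$
Since $E\,\eta_I([-2,-2r))=En_-/N$, lower semicontinuity shows that $\eta^-$ and $\eta^+$ are a.s. supported on $[-2r,2]$. Define
$$g_\pm(\zeta)=\int\frac{\mu^\pm(dt)}{\zeta+t},\qquad s_\pm(\zeta)=\int\frac{\eta^\pm(dt)}{\zeta+t}.$$

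*Step 1: restoring the edge.* Take $\zeta\ge4$. Let $U=(w_I,w_{I+1})$ and $\Sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $E_I=U\Sigma U^T$. The matrix $\Gamma=U^T(\zeta+B-E_I)^{-1}U$ has norm at most $1/2$. By Proposition 3(i) and the Neumann series, its off-diagonal entries tend to 0 in probability. The resolvent identity gives
$$U^T(\zeta+B)^{-1}U=(\mathrm{Id}+\Gamma\Sigma)^{-1}\Gamma\ \Rightarrow\ \frac1{1-g_-g_+}\begin{pmatrix}g_-&-g_-g_+\\-g_-g_+&g_+\end{pmatrix},$$
jointly with the four measures. Hence a.s., for all $\zeta\ge4$,
$$s_\pm\,(1-g_-g_+)=g_\pm .\tag{4}$$
Taking the trace of $(\zeta+B)^{-1}(\zeta+B)$ gives
$$d=\sum_k\left[\zeta\,w_k^T(\zeta+B)^{-1}w_k+2\,w_k^T(\zeta+B)^{-1}w_{k+1}\right].$$
Divide by $N$ and use bounded convergence to obtain
$$\gamma'=\zeta\,E[s_-]-2\,E[g_+s_-].\tag{5}$$

*Step 2: continuation to $\zeta>2r$.* We claim that $\mu^+$ is a.s. supported on $[-2r,2]$. If $\mu^-=0$, then (4) gives $\mu^+=\eta^+$. Otherwise $\eta^-\ne0$, and (4) continues analytically to $1/s_-=1/g_--g_+$ on the upper half-plane. There $\operatorname{Im}(1/g_-)\ge0$, so
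$$0\le-\operatorname{Im}g_+\le\operatorname{Im}(1/s_-).$$
The function $s_-$ is analytic near $(2r,\infty)$ and positive on that interval. So the right side tends to 0, locally uniformly, as $\zeta$ approaches the interval. Stieltjes inversion proves the claim, and the same argument applies to $\mu^-$.

All four transforms are now analytic on $\operatorname{Re}\zeta>2r$ and bounded there by $1/(\operatorname{Re}\zeta-2r)$. Thus (4) and (5) hold throughout that half-plane.

*Step 3: positivity.* Fix $x$ with $2r<x<2\sqrt{\gamma(2-\gamma)}$, and evaluate the transforms at $x$. They are nonnegative and bounded, and (4) forces $g_-g_+<1$.

By Proposition 3(ii), $E[g_-^ig_+^j]=E[M_iM_j]$, where $M_j$ is the $j$th moment under $\Lambda$ of the transform at $x$, and $M_0=1$. Expanding $1/(1-g_-g_+)$ as a geometric series gives
$$u:=E[s_-]=E\sum_{j\ge0}M_jM_{j+1},\qquad v:=E[g_+s_-]=E\sum_{j\ge1}M_j^2<\infty .$$
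The Cauchy–Schwarz inequality gives $u^2\le v(1+v)$. A second application gives
$$xu+\sqrt{1-x^2/4}\le\sqrt{4u^2+1}\le2v+1 .$$
By (5) and the choice of $x$,
$$\gamma'=xu-2v\le1-\sqrt{1-x^2/4}<\gamma,$$
which is a contradiction. ∎

## 4 THE LEAST FAVORABLE CONTROLS

Theorem 1 limits what the best distribution can achieve. Controls that respond to rare events can fail much earlier.

**Proposition 4.** (i) *If $V$ is exchangeable and $\dim V\le p=o(\sqrt N)$, then $Q$ is positive definite on $V$ with probability tending to 1.*

(ii) *If $p\le N$ and $p/\sqrt N\to\infty$, there are i.i.d. processes with $p$ linear controls for which $\sigma_N^2$ is unbounded below with probability tending to 1.*

*Proof.* (i) Project $V$ onto $\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto the result. Let $S$ be the cyclic shift, $(Sz)_k=z_{k+1}$. Then
$$Q(z)=\|z\|^2+2z^TSz-z_N^2-2z_Nz_1 .$$
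For $z\in V$ we have $z_k^2\le(\Pi_{kk}+1/N)\|z\|^2$. Since $S\mathbf 1=S^T\mathbf 1=\mathbf 1$, it follows that
$$Q(z)\ge\left(1-2\|\Pi S\Pi\|_F-\Pi_{11}-2\Pi_{NN}-3/N\right)\|z\|^2 .$$
Here $E\Pi_{kk}\le p/N$ and $\|\Pi S\Pi\|_F^2=\sum_{k,l}\Pi_{kl}\Pi_{k+1,l+1}$.

Using $\Pi\mathbf 1=0$ and $\Pi^2=\Pi$, sums over distinct indices satisfy
$$\sum\Pi_{ii}\Pi_{jj}\le p^2,\qquad\sum\Pi_{ij}\Pi_{jk}=\sum_j(2\Pi_{jj}^2-\Pi_{jj})\in[-p,p],\qquad\sum\Pi_{ij}\Pi_{kl}\le p^2+4p .$$
The last bound comes from expanding $(\sum_{i\ne j}\Pi_{ij})^2\le p^2$. These three patterns account for $N$, $2N$ and $N(N-3)$ terms of $\|\Pi S\Pi\|_F^2$. Exchangeability gives $E\|\Pi S\Pi\|_F^2=O(p^2/N)\to0$.

(ii) Use cycles of length 1. Each state consists of a uniform label in $\{1,\dots,N\}$ and an independent standard normal. The controls are the normal coordinate and the centered indicators of the labels $1,\dots,p-1$.

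Let $K$ count the labels below $p$ that occur exactly once. One given label does so with probability tending to $e^{-1}$, and two given labels with probability tending to $e^{-2}$. Hence $K/p\to e^{-1}$ in probability. Given $K$, their positions form a uniform subset. No two are adjacent with probability
$$\binom{N-K+1}{K}\Big/\binom NK\le e^{-K(K-1)/N},$$
which tends to 0 in probability.

If two occupy positions $k$ and $k+1$, then the range of $D$ contains $z=e_k-e_{k+1}$, where $e_k$ is the $k$th unit vector. If $k+1=N$, then $Q(z)=-1$. Otherwise $Q(z)=0$, and the gradient of $Q$ at $z$ is $2(e_{k-1}-e_{k+2})$, with $e_0=0$. This gradient is a.s. not orthogonal to the centered normal column of $D$. In either case $Q$ takes negative values on the range of $D$. ∎

## 5 AN EXAMPLE

Let $G_k\sim N(0,\mathrm{Id}_p)$ and $\varepsilon_k\sim N(0,1)$ all be independent, and set
$$Y_k=\alpha+\beta_{-1}^TG_{k-1}+\beta_0^TG_k+\beta_1^TG_{k+1}+\varepsilon_k,\qquad\beta_{-1}^T\beta_1=0 .\tag{6}$$
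The orthogonality condition removes the only covariance at lag two. Thus $X_{k-1}=(Y_k,G_k)$ is a stationary 1-dependent Gaussian sequence, and we take cycles of length 1.

The cost is $Y_k$ and the control is $\theta^TG_k$. Assumption B holds. So do Assumptions A1–A3 of Kim and Henderson (2007), on any compact $\Theta$. Moreover,
$$\sigma^2(\theta)=1+\|\theta-\theta^*\|^2,\qquad\theta^*=-(\beta_{-1}+\beta_0+\beta_1).$$
The optimal variance is 1, so $\sigma^2(\theta)$ is itself the loss factor. The lag-one term in (1) cannot simply be dropped, since the minimizer would then estimate $-\beta_0$.

Our next result shows that $\gamma^*$ cannot be lowered in Corollary 2.

**Theorem 5.** *In model (6), let $m=N$ and $p/N\to\gamma\in(0,1)$.*

(i) *If $\gamma>\gamma^*$, then with probability tending to 1, $\sigma_N^2$ is unbounded below, and on any closed ball centered at $\theta^*$ each of its local minimizers maximizes the true variance.*

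(ii) *If $\gamma<\gamma^*$, then $\sigma_N^2$ is strictly convex with probability tending to 1. If also $\beta_{-1}=\beta_1=0$, its minimizer $\theta_N$ over $\mathbb R^p$ satisfies*
$$\sigma^2(\theta_N)\to L(\gamma)=\frac1{2-\gamma}\left(\frac1{1-\gamma}+\frac1{\sqrt{1-8\gamma+4\gamma^2}}\right)\quad\text{in probability.}$$

*Proof.* Part (i) follows from Corollary 2, because $\operatorname{rank}D=p$ a.s. for large $N$.

For (ii), let $G$ be the $N\times p$ matrix of controls, and let $A$ be the symmetric matrix of $z\mapsto Q(z-\bar z\mathbf 1)$. The Hessian of $\sigma_N^2$ is $2M/N$, where $M=G^TAG$. The spectrum of $A$ lies in $[-1,3]$, and $A$ differs from $\mathrm{Id}+S+S^T$ by a matrix of bounded rank. Its empirical spectral law therefore tends to that of $t=1+2\cos\omega$, with $\omega$ uniform on $[0,2\pi]$. For $0\le s<1$,
$$\psi(s):=E\frac{st}{1+st}=1-(1+2s-3s^2)^{-1/2}.$$
We have $\psi'>0$ on $[0,1/3)$ and $\psi(1/3)=\gamma^*$.

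*Convexity.* We use the escape theorem of Gordon (1988). Let $\mathscr K$ be a closed subset of the unit sphere, with Gaussian width $w=E\max_{z\in\mathscr K}\xi^Tz$ for $\xi\sim N(0,\mathrm{Id}_N)$. Let $a_k\sim\sqrt k$ be the mean norm of a standard normal $k$-vector. If $w<a_k$, a uniformly random subspace of codimension $k$ meets $\mathscr K$ with probability at most $3.5\,e^{-(a_k-w)^2/18}$.

Take $\mathscr K=\{z:\|z\|=1,\ z^TAz\le\kappa\}$ with $\kappa>0$ small. The matrix $A'=\mathrm{Id}+(A-\kappa\,\mathrm{Id})/3$ is positive definite, and $z^TA'z\le1$ on $\mathscr K$. The Cauchy–Schwarz inequality gives $w^2/N\le\operatorname{tr}(A')^{-1}/N$. As $N\to\infty$ and then $\kappa\to0$, this bound tends to $\sqrt3/2<1-\gamma$.

So for some fixed $\kappa>0$, the range of $G$ misses $\mathscr K$ with probability tending to 1, and then $M\succeq\kappa\,G^TG$. The extreme eigenvalues of $G^TG/N$ tend to $(1\pm\sqrt\gamma)^2$. Hence the smallest eigenvalue of $M/N$ is bounded away from 0 with probability tending to 1.

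*The loss.* When $\beta_{\pm1}=0$, we have $\theta_N-\theta^*=-M^{-1}G^TA\varepsilon$. Given $G$, its squared norm has variance $O_P(1/N)$ and mean $\operatorname{tr}(M^{-2}G^TA^2G)$. This mean equals $\varphi_N'(0)$, where
$$\varphi_N(\delta)=\operatorname{tr}M_\delta^{-1},\qquad M_\delta=G^T(A-\delta A^2)G .$$
For $|\delta|\le\kappa/18$ we have $M_\delta\succeq\kappa\,G^TG/2$, and $\varphi_N$ is convex on that interval.

Define $\psi_\delta$ like $\psi$, with $t-\delta t^2$ in place of $t$. For small $\delta$, the least positive root $s(\delta)$ of $\psi_\delta(s)=\gamma$ is below $1/3$ and is smooth in $\delta$. By rotational invariance we may treat $A-\delta A^2$ as diagonal. The Marchenko–Pastur theorem with real weights (Silverstein and Bai 1995) then says that the spectral law of $M_\delta/p$ converges to a law $\nu$ whose transform $y(\zeta)=\int(x-\zeta)^{-1}\nu(dx)$ satisfies
$$\gamma\,(1+\zeta y)=\psi_\delta(y),\qquad\operatorname{Im}\zeta>0 .\tag{7}$$

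The support of $\nu$ lies in $(0,\infty)$. So $y$ is continuous and positive on $(-\infty,0]$, and tends to 0 at $-\infty$. By continuity, (7) holds at each such real point where $y\le1/3$. It rules out $y(\zeta)=s(\delta)$ for $\zeta<0$. Therefore $y(0)\le s(\delta)$, and (7) at 0 forces equality. Thus $\varphi_N(\delta)\to s(\delta)$ in probability, and convexity gives $\varphi_N'(0)\to s'(0)$.

At $\delta=0$ we have $\partial_\delta\psi_\delta(s)=-(\psi(s)-s\psi'(s))/s$. Implicit differentiation gives $1+s'(0)=\gamma/(s\psi'(s))$ at $s=s(0)$. With $\Delta=\sqrt{1-8\gamma+4\gamma^2}/(1-\gamma)$,
$$s=\frac{1-\Delta}3,\qquad\psi'(s)=\Delta(1-\gamma)^3,\qquad1-\Delta^2=\frac{3\gamma(2-\gamma)}{(1-\gamma)^2}.$$
Substitution yields $L(\gamma)$. ∎

## 6 OTHER FITTING METHODS

How much of this limitation is due to the objective (1)? In model (6), define the minimax loss factor
$$R_{N,p}=\inf_{\hat\theta}\ \sup\ E\sigma^2(\hat\theta).$$
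The infimum is over all $\mathbb R^p$-valued rules based on $(Y_k,G_k)$, $1\le k\le N$. The supremum is over all coefficients allowed in (6).

One such rule regresses $Y_k$ on $(1,G_{k-1},G_k,G_{k+1})$ for $1<k<N$, and returns minus the sum of the three coefficient vectors. Regression on leads and lags is familiar in econometrics (Saikkonen 1991).

To analyze it, let $\xi_1,\dots,\xi_q$ be independent standard normal vectors in $\mathbb R^{n+2}$. For $a=0,1,2$, let $W_a$ be the $n\times(n+2)$ matrix with $(W_a\xi)_k=\xi(k+a)$. The design consists of the blocks $U_j=(W_0\xi_j,W_1\xi_j,W_2\xi_j)$, and may include a column of ones when $3q<n$. It has full rank a.s., because a maximal minor is a nonzero polynomial, as one sees by taking $\xi_j=e_{3j}$ for $3j\le n+2$.

Let $\Pi_j$ project onto the orthogonal complement of all columns outside $U_j$, and put $K_j=U_j^T\Pi_jU_j$. Given the design, the three least-squares coefficients of block $j$ have covariance $K_j^{-1}$. The following limit is in line with the Marchenko–Pastur behavior of complex Gaussian block-Hankel matrices (Loubaton 2016). We prove it directly.

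**Proposition 6.** *If $q/n\to\gamma\in(0,1/3)$, then $nEK_1^{-1}\to(1-3\gamma)^{-1}\mathrm{Id}_3$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of all the columns. Put $b_n(\ell)=\operatorname{tr}(\Pi S^\ell)/n$, where $S$ is now the cyclic shift on $\mathbb R^n$.

The matrices $\Pi_j-\Pi$ and $W_bW_a^T-S^{b-a}$ have bounded rank and norm, and $\Pi_j$ is independent of $\xi_j$. Concentration of Gaussian quadratic forms and the Borel–Cantelli lemma therefore give, a.s. and for every integer $\ell$,
$$\max_{j,a,b}\left|n^{-1}(U_j^T\Pi_jS^\ell U_j)_{ab}-b_n(\ell+b-a)\right|\to0 .\tag{8}$$

Fix such an outcome. The $b_n(\ell)$ are the Fourier coefficients of a measure with mass between 0 and $1/n$ at each $n$th root of unity. Any subsequential limit has a density $0\le\rho\le1$ with respect to the uniform law on the circle, and $\int\rho=1-3\gamma$.

Let $v(\omega)=(1,e^{-i\omega},e^{-2i\omega})^T$ and $K=\int vv^*\rho$. This matrix is positive definite, since a nonzero trigonometric polynomial has finitely many zeros. By (8), $K_j/n\to K$ along the subsequence, uniformly in $j$.

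Writing fitted values as a sum over blocks gives
$$\operatorname{tr}\big(S^\ell(\mathrm{Id}-\Pi)\big)=\sum_j\operatorname{tr}\big(K_j^{-1}U_j^T\Pi_jS^\ell U_j\big),$$
with 1 added on the right if there is an intercept. Divide by $n$, pass to the limit and compare Fourier coefficients. This yields $1-\rho=\gamma\rho\,v^*K^{-1}v$ almost everywhere.

Let $\lambda$ be the largest eigenvalue of $K$. Since $\|v\|^2=3$, we get $\rho\le\lambda/(\lambda+3\gamma)$. Since $\int vv^*=\mathrm{Id}$, this gives $\lambda\le\lambda/(\lambda+3\gamma)$, that is, $\lambda\le1-3\gamma$. But $\operatorname{tr}K=3(1-3\gamma)$, so $K=(1-3\gamma)\mathrm{Id}$. Hence $K_1/n\to(1-3\gamma)\mathrm{Id}$ a.s.

It remains to prove uniform integrability. For a unit vector $y\in\mathbb R^3$, let $W_y=\sum_ay_aW_a$. The argument that made $K$ positive definite applies to any sequence of projections with rank at least $(1-3\gamma)n/2$. So there is a deterministic $\delta>0$ such that $\operatorname{tr}(W_y^T\Pi_1W_y)\ge\delta n$ for all $y$ and all large $n$.

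The matrix $W_y^T\Pi_1W_y$ has norm at most 3, so at least $\delta n/7$ of its eigenvalues exceed $\delta/2$. Comparison with a chi-squared variable shows that each negative moment of $y^TK_1y/n$ is bounded for large $n$, uniformly in $y$. Now $(\det K_1)^{-1/2}$ is the average of $(y^TK_1y)^{-3/2}$ over the unit sphere. Also $\|K_1^{-1}\|\le\|K_1\|^2/\det K_1$ and $\|K_1\|\le3\|\xi_1\|^2$. These facts bound $E\|nK_1^{-1}\|^2$ for large $n$. ∎

We can now identify the best possible performance in the example.

**Theorem 7.** *In model (6), let $p/N\to\gamma>0$. If $\gamma<1/3$, then $R_{N,p}\to1/(1-3\gamma)$, and regression on leads and lags attains this limit. If $\gamma>1/3$, then $R_{N,p}=\infty$ for all large $N$.*

*Proof.* For $\gamma<1/3$, the regression rule has risk $1+p\,E[\mathbf 1^TK_1^{-1}\mathbf 1]$, whatever the coefficients. By Proposition 6 this tends to $1/(1-3\gamma)$.

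For the lower bound we use the standard flat-prior argument, as in Mourtada (2022), after removing the constraint in (6). Reveal $G_0$ and $G_{N+1}$ to the rule, and set $\alpha=0$. Give $b=(b_{-1},b_0,b_1)\in\mathbb R^{3(p-1)}$ the prior $N(0,\lambda^{-1}\mathrm{Id})$. For a known number $t>0$, put
$$\beta_{-1}=(b_{-1},\,t),\qquad\beta_0=(b_0,\,0),\qquad\beta_1=(b_1,\,-b_{-1}^Tb_1/t).$$
These satisfy the constraint. The first $p-1$ coordinates of $\theta^*$ are $-Cb$, where $Cb=b_{-1}+b_0+b_1$.

Subtracting the known term $tG_{k-1}(p)$ from $Y_k$ loses no information. As $t\to\infty$, the joint law of $b$ and the resulting data converges in total variation to that of the linear model $Y=Ub+\varepsilon$. Here $U$ is the design above, with $n=N$, $q=p-1$ and no intercept.

Truncate the squared error at a fixed level, so that the Bayes risks converge as $t\to\infty$. In the limit model the posterior is normal with covariance $(U^TU+\lambda\,\mathrm{Id})^{-1}$. By the inequality of Anderson (1955), the posterior mean minimizes the expected truncated error. Letting the truncation level grow gives
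$$R_{N,p}\ge1+E\operatorname{tr}\left[C(U^TU+\lambda\,\mathrm{Id})^{-1}C^T\right].\tag{9}$$

Now let $\lambda\downarrow0$ and use monotone convergence. If $\gamma<1/3$, the right side becomes $1+(p-1)E[\mathbf 1^TK_1^{-1}\mathbf 1]$, and Proposition 6 applies.

If $\gamma>1/3$ and $N$ is large, the blocks $U_2,\dots,U_{p-1}$ already span $\mathbb R^N$ a.s. There is then a vector $b$ with $Ub=0$ and $(Cb)_1=1$. The trace in (9) is at least $1/(\lambda\|b\|^2)$, which diverges. ∎

Table 1 compares the limits. Both $L(\gamma)$ and the minimax factor are $1+3\gamma+O(\gamma^2)$, but $L$ diverges at $\gamma^*$.

Table 1: Limiting loss factors for Gaussian controls, with $p/N\to\gamma$.

| $\gamma$ | 0.02 | 0.05 | 0.10 | 0.13 | 0.20 |
|---|---|---|---|---|---|
| Ordinary sample variance, $\beta_{\pm1}=0$ | 1.02 | 1.05 | 1.11 | 1.15 | 1.25 |
| Minimax over model (6) | 1.06 | 1.18 | 1.43 | 1.64 | 2.50 |
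| Objective (1), $\beta_{\pm1}=0$ | 1.07 | 1.20 | 1.66 | 3.83 | no minimizer |

## 7 CONCLUSIONS

For linear controls with i.i.d. cycles and full sample rank, the 1-dependent regenerative objective asymptotically needs at least $1/\gamma^*=4+2\sqrt3\approx7.46$ cycles per parameter in order to have an interior minimizer. The same number is needed for an interior zero-variance parameter of a non-linear family to be a local minimizer. Gaussian linear controls need no more, and some controls need far more. In model (6), the best method needs three cycles per parameter. These results leave the fixed-dimension theorems of Kim and Henderson (2007) intact, and limit how far their method extends.

We have not determined the best constant when the controls themselves are only 1-dependent across cycles. Theorem 5 and the eigenvalue count in Section 2 place it between $\gamma^*$ and $2/3$. We also do not know whether Gaussian controls remain the most favorable for wider lag windows, since the reversal in Proposition 3 relies on only adjacent cycles interacting.
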